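# ERROR TABLES AND THE ORDER OF CONVERGENCE OF ITERATIVE METHODS WITH MEMORY

Claude

*Autonomous unpublished manuscript*

**Abstract.** The order of a method with memory is sometimes found by expanding each error in powers of the initial error and reading off the growth rate p of the leading exponents. We ask when this is a proof. For methods whose formulas are holomorphic and contracting at the root, and whose exponents grow geometrically, we show that the order is at least p for C^∞ functions. For C^k functions the possible loss is exponentially small in k, and a loss of this kind does occur. If the formulas are also rational with rational coefficients, the order is exactly p for almost every function in a family of analytic functions and almost every nearby start.

*Mathematics Subject Classification.* 65H05.

*Key words and phrases.* Nonlinear equation, method with memory, order of convergence, divided differences, Schwarz lemma.

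## 1. Introduction

Many fast methods for a nonlinear equation f(x) = 0 reuse information from earlier steps. An example is

$$x_n^*=x_n-\frac{f(x_n)}{f'(M(x_{n-1},x_{n-1}^*))},\qquad x_{n+1}=x_n-\frac{f(x_n)}{f'(M(x_n,x_n^*))},\tag{1.1}$$

started with $x_0^*=x_0$. With the arithmetic mean M this is the method of McDougall and Wotherspoon [10], which goes back to King [9] and Werner [13]. Jain, Bhatta and Jnawali [7] used the geometric and harmonic means, and also appended a secant step.

In [7], following [10], the order is obtained from a table. The error $e_n$ is expanded in powers of $e_0$, and the leading exponents are listed. They are 2, 5, 12, 29, … for (1.1) and 3, 11, 39, 139, … for the hybrid. Their growth rate is taken to be the order, for all sufficiently smooth f.

This interchanges two limits. The table describes $e_0\to0$ for fixed n, while the order describes $n\to\infty$ for fixed $e_0$. An estimate from one row cannot simply be iterated, because the relation $x_0^*=x_0$ does not persist. Moreover, the table is computed for power series, while f is only smooth. It is therefore natural to ask whether the table determines the order.

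The classical theory avoids the question by starting from error inequalities that hold uniformly in n, which must be proved for each method [6], [11], [12]. The closest published result that we know is due to Favre and Jonsson [4, Theorem B]. For a dominant superattracting holomorphic germ in two variables, they show that the orders of vanishing of the iterates give the true speed outside a pluripolar set; see also [5]. However, a start such as $x_0^*=x_0$ lies on a curve, which is pluripolar, and special curves can converge with a different order [2]. These results also require analyticity.

Our first aim is to prove that the table gives a lower bound for smooth functions, for a general class of methods and starting rules (Theorem 3.1). Next, we show that the bound is attained for rational formulas with rational coefficients (Theorem 4.1), and that its exponential dependence on the smoothness is of the right form (Theorem 4.2). Finally, we apply the results to the methods of [7] and give examples in which the table is wrong.

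## 2. The Methods and Their Error Tables

We translate the simple root to 0, so that points and errors coincide, and write $\varepsilon=e_0$. The Taylor coefficients of f at 0 are $c_1,c_2,\dots$. Square brackets denote divided differences, with repeated points allowed. The *order* of a sequence $e_n\to0$ is its R-order

$$\liminf_{n\to\infty}\,\bigl(\log(1/|e_n|)\bigr)^{1/n}.$$

A method stores a state $z\in\mathbb R^d$. One step computes successively

$$t_i=\varphi_i(z,D_1,\dots,D_{i-1}),\qquad D_i=f[0,t_1,\dots,t_i]\qquad(1\le i\le r),\tag{2.1}$$

and replaces z by $\Phi(z,D_1,\dots,D_r)$. We call the $t_i$ *nodes* and the $D_i$ *data*. The first node of step n is $e_n$. Values and divided differences of f at the nodes, including derivatives at repeated nodes, are polynomials in the $t_i$ and $D_i$. Thus (2.1) is just a way of writing error equations. A stored point may be read again in a later step.

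**Definition 2.1.** Let $\Omega\subset\mathbb C^r$ be open and connected. The method is *holomorphic* on Ω if:

1. $\varphi_i$ and Φ are holomorphic near $\{0\}\times\Omega$, are real for real arguments, and vanish when z = 0;
2. $\partial_z\Phi(0,c)$ has spectral radius less than 1 for $c\in\Omega$.

Step 0 acts on the scalar state ε and may have its own formulas, subject only to condition 1.

We always assume $(c_1,\dots,c_r)\in\Omega$. List the nodes of all steps chronologically as $\zeta_1,\zeta_2,\dots$, so that $e_n=\zeta_{nr+1}$. For a power series f we have

$$\zeta_j=\sum_{i\ge1}\gamma_{j,i}(c)\,\varepsilon^i,\tag{2.2}$$

where $\gamma_{j,i}$ is holomorphic in $c_1,\dots,c_r$ and polynomial in finitely many further coefficients.

**Definition 2.2.** Let $\mu_j$ be the least i with $\gamma_{j,i}\not\equiv0$; we assume that it exists. The sequence $(\mu_j)$ is the *error table*. With $\nu_n=\mu_{nr+1}$, the *tabulated order* is $p=\liminf\nu_n^{1/n}$. The table is *w-regular*, for an integer w > r, if

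$$\mu_{j+1}\le w\mu_j\quad\text{for all } j,\qquad \mu_{j'}\ge2\mu_j\quad\text{whenever } j'\ge j+w.\tag{2.3}$$

**Remark 2.3.** Regularity is a property of the table alone. It holds for some w if $\nu_{n+1}/\nu_n$ has a finite limit greater than 1 and the exponents in step n lie between two fixed positive multiples of $\nu_n$.

## 3. The Order of Convergence for Smooth Functions

We prove the following:

**Theorem 3.1.** *For each w there is a constant C(w) with the following property. Let a holomorphic method have a w-regular table with tabulated order p. If f is of class $C^k$ near the root and $k\ge C(w)$, then for every sufficiently small real ε the method converges with order at least*

$$p\,\bigl(1-e^{-k/C(w)}\bigr).$$

*If f is of class $C^\infty$, then for every sufficiently small real ε the order is at least p.*

*Proof.* We place the run for f in a holomorphic family of perturbed runs. The table forces this family to vanish to high order, and the Schwarz lemma turns the vanishing into an estimate.

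*Step 1: Two perturbed runs.* Write $g\langle j\rangle=g[\zeta_{j_0},\dots,\zeta_j]$, where $j_0$ is the first index of the step containing j. This divided difference has order at most r − 1. The j-th datum of the true run is $(f/t)\langle j\rangle$. Put

$$\omega_l(t)=\prod_{i=\max(1,\,l-w+1)}^{l-1}(t-\zeta_i),\qquad O_l(t)=\prod_{i=1}^{l-w}(t-\zeta_i),\qquad N_l=O_l\,\omega_l .$$

Let $g=c_1+c_2t+\cdots$ be a polynomial, called the *base*. The *a-run* and the *b-run* use the formulas of the method, but take as their j-th datum, respectively,

$$\Bigl(g+\sum_{i\le j}a_iN_i\Bigr)\langle j\rangle\qquad\text{and}\qquad\Bigl(g+\sum_{l\le j}b_l\,\omega_l\Bigr)\langle j\rangle .$$

Each run forms $N_i$ and $\omega_l$ from its own nodes. Perturbation by polynomials vanishing at all earlier nodes is a familiar device in optimality proofs; compare [1].

For a sufficiently smooth function h, define

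$$\Delta_lh=\begin{cases}h[\zeta_1,\dots,\zeta_l],&l\le w,\\ h[\zeta_{l-w+1},\dots,\zeta_l]-h[\zeta_{l-w},\dots,\zeta_{l-1}],&l>w.\end{cases}$$

The interpolants of h at two consecutive windows of w nodes differ by $(\Delta_lh)\omega_l$. Hence $\sum_{l\le j}(\Delta_lh)\omega_l$ interpolates h at the last min(j, w) nodes, and

$$\Bigl(\sum_{l\le j}(\Delta_lh)\,\omega_l\Bigr)\langle j\rangle=h\langle j\rangle.\tag{3.1}$$

For a fixed base there are $\varepsilon_0,\delta,B>0$ and $0<q<1$ such that the b-run is defined for complex $|\varepsilon|<\varepsilon_0$ and $|b_l|<\delta$, is holomorphic in these variables, and satisfies

$$|\zeta_j|\le B|\varepsilon|q^j\le1.\tag{3.2}$$

Indeed, by Definition 2.1 the state contracts in a suitable norm, and (3.2) holds, as long as the data stay in a fixed neighbourhood of $(c_1,\dots,c_r)$. Conversely, assume (3.2) up to j. The base contributes a deviation O(|ε|) to the j-th datum, and the terms with l ≤ w contribute O(δ). For l > w, the degree of $\omega_l$ is w − 1 ≥ r. So $\omega_l\langle j\rangle$ is a homogeneous polynomial of positive degree in nodes of index greater than l − w, and is $O(|\varepsilon|q^l)$. These terms are summable, and the induction closes for small $\varepsilon_0$ and δ.

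*Step 2: A formal estimate for the a-run.* Put $\tau_j=\min_{i\ge j}\mu_i$ for j ≥ 1, and $\tau_j=0$ for j ≤ 0. Fix m and numbers $A_i$ with

$$0\le A_i\le\frac{\tau_{i-w}}{25\,(m-i+w+2)^2}\qquad(i\le m).\tag{3.3}$$

Regard the a-run as taking values in $\mathbb C[[\varepsilon,a_1,\dots,a_m]]$. Give the monomial $\varepsilon^na^\beta$ the *T-weight* $n-T\sum\beta_iA_i$. The T-weight of a series is the infimum over its monomials. We claim that

$$\varepsilon^{\mu_j}\text{ divides }\zeta_j,\text{ and all nodes and data of index } j\le m\text{ have 4-weight}\ge0.\tag{3.4}$$

Since $N_i\langle l\rangle=0$ for l < i, the a-run up to $\zeta_j$ is the true run for the polynomial $t\,(g+\sum_{i<j}a_iN_i)$. Substituting its coefficients in (2.2) proves the divisibility.

For the second assertion let $T_j=5-1/(m-j+1)$, which decreases to $T_m=4$. Lowering T cannot lower a weight. Suppose inductively that each datum of index l < j has $T_l$-weight ≥ 0. The node $\zeta_j$ is a power series in ε and the deviations of these data from their constant terms. It therefore has $T_{j-1}$-weight ≥ 0. As all its monomials have $n\ge\mu_j$, its $T_j$-weight is at least

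$$\Bigl(1-\frac{T_j}{T_{j-1}}\Bigr)\mu_j\ \ge\ \frac{\mu_j}{5(m-j+2)^2}.\tag{3.5}$$

Now consider a term $a_iN_i\langle j\rangle$ of the j-th datum. If $A_i=0$, its $T_j$-weight is nonnegative. Otherwise i > w. By Leibniz's rule for $O_i\omega_i$ and the degree count in Step 1, every term of the polynomial $N_i\langle j\rangle$ contains a node with index between i − w + 1 and j. By (3.5) for these nodes, $N_i\langle j\rangle$ has $T_j$-weight at least

$$\frac{\tau_{i-w}}{5(m-i+w+2)^2}\ge5A_i .$$

Thus the j-th datum has $T_j$-weight ≥ 0, which proves (3.4).

We may now substitute for the $a_i$ any Laurent series in ε with $\operatorname{ord}a_i\ge1-A_i$, where ord is the order in ε. A monomial of nonnegative 4-weight acquires order at least $\tfrac34n+|\beta|$. So the substitution converges formally, respects the recursion, and gives

$$\operatorname{ord}\zeta_j\ge\tfrac34\mu_j\qquad(j\le m).\tag{3.6}$$

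*Step 3: A formal estimate for the b-run.* Let $S_l=\sum_{i\le l-w}\mu_i$. By (2.3), $S_l\le w\tau_l$. Put

$$k_l=\lceil C_1\log(m-l+2)\rceil,\qquad K_l=1+k_lS_l\qquad(l\le m).$$

Here $C_1$ depends only on w, and is so large that $k_l\ge w$ and

$$100\,w\,(s+1)(m-l+2)^2\le2^{s/w}\quad\text{for all } s\ge k_l.\tag{3.7}$$

Then, with $C_2$ depending only on w,

$$K_l\le C_2\,\mu_l\log(m-l+2).\tag{3.8}$$

We claim that, for every base,

$$\text{each monomial }\varepsilon^nb^\beta\text{ of }\zeta_m\text{ satisfies }\ n+\textstyle\sum\beta_lK_l\ge\tfrac34\mu_m.\tag{3.9}$$

The coefficients of these monomials depend holomorphically on finitely many $c_i$. By density we may assume $\gamma_{j,\mu_j}(c)\ne0$ for all j ≤ m. Substitute $b_l=\lambda_l\varepsilon^{K_l}$, choosing the complex numbers $\lambda_l$ so that the lowest terms of $\zeta_1,\dots,\zeta_m$ do not cancel. Since $\varepsilon^{\mu_j}$ occurs in $\zeta_j$, we have $\operatorname{ord}\zeta_j\le\mu_j$. It suffices to prove $\operatorname{ord}\zeta_j\ge\frac34\mu_j$ by induction on j ≤ m.

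Assume this for the indices below j. For $i\le l-w$ and $l\le i'<j$, (2.3) gives

$$\operatorname{ord}\zeta_i\le\mu_i<\tfrac34\mu_{i'}\le\operatorname{ord}\zeta_{i'}.\tag{3.10}$$

In particular $O_l(\zeta_{i'})\ne0$, and we can define

$$a_i=\sum_{l\le i}b_l\,(1/O_l)[\zeta_l,\dots,\zeta_i]\qquad(i<j).$$

For $i'<j$ we have $\sum_{i\le i'}a_iN_i=\sum_{l\le i'}b_l\,\omega_lO_lI_l$, where $I_l$ is the Newton interpolant of $1/O_l$ at $\zeta_l,\dots,\zeta_{i'}$. The polynomial $\omega_l(O_lI_l-1)$ is divisible by $\omega_l\prod_{i=l}^{i'}(t-\zeta_i)$. Hence it vanishes, with multiplicity, at the nodes used in $\langle i'\rangle$. So these $a_i$ reproduce the first j − 1 data of the b-run.

To estimate them, expand $1/O_l=O_l(0)^{-1}\prod_{i\le l-w}(1-t/\zeta_i)^{-1}$ in powers of t. By (3.10) the expansion converges at the nodes in question, and a divided difference of order s has ord at least $-(s+1)S_l$. Therefore $\operatorname{ord}a_i\ge1-A_i$, where

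$$A_i=\max\Bigl\{0,\ \max_{l\le i}\,(i-l+1-k_l)S_l\Bigr\}.$$

A positive term requires $s=i-l\ge k_l\ge w$. In that case (2.3) gives $\tau_l\le2^{2-s/w}\tau_{i-w}$, and by (3.7) the term is at most

$$4w(s+1)2^{-s/w}\tau_{i-w}\le\frac{\tau_{i-w}}{25(m-l+2)^2}\le\frac{\tau_{i-w}}{25(m-i+w+2)^2}.$$

Thus (3.3) holds, and (3.6) gives $\operatorname{ord}\zeta_j\ge\frac34\mu_j$. This proves (3.9).

*Step 4: A holomorphic family containing the true run.* Write $f/t=g+h$, where g is the Taylor polynomial of degree w − 1. By (3.1), the true run is the b-run with base g and $b_l=\Delta_lh$. The derivatives of h up to order w − 1 vanish at 0. By induction with (3.2), there is $0<\varepsilon_1<\varepsilon_0/2$ such that for real $|\varepsilon|<\varepsilon_1$ the true run is defined and $|\Delta_lh|<\delta/4$ for all l. This uses only $f\in C^{w+1}$, so $\varepsilon_1$ does not depend on k. Fix such an ε.

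Write $h=H+h_k$, where H is the Taylor polynomial of h of degree k − 2. Then $h_k^{(i)}(t)=O(|t|^{k-1-i})$ for i < w. By (3.2), there is $l_0>w$ such that along the true run

$$|\Delta_lh_k|\le\frac\delta2\,\max_{l-w\le i\le l}|\zeta_i|^{\,k-w-1}\qquad(l>l_0).\tag{3.11}$$

For l > w, $\Delta_lH$ is a fixed polynomial in $\zeta_{l-w},\dots,\zeta_l$ without constant term. After increasing $l_0$, we thus have $|\Delta_lH|<\delta/4$ for $l>l_0$ in every run satisfying (3.2).

Consider the b-run with base g and

$$b_l=v_l\quad(l\le l_0),\qquad b_l=v_l+u\,\Delta_lH\quad(l>l_0).$$

Its nodes are holomorphic and bounded by 1 for initial errors of modulus less than $\varepsilon_0$, |u| < 2 and $|v_l|<\delta/2$. The true run corresponds to u = 1 and $v_l=\hat v_l$, where $\hat v_l=\Delta_lh$ for $l\le l_0$ and $\hat v_l=\Delta_lh_k$ for $l>l_0$.

By (3.1), the same family is also the b-run with base g + uH and parameters

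$$v_l-u\,\Delta_lH\quad(l\le l_0),\qquad v_l\quad(l>l_0).\tag{3.12}$$

*Step 5: The estimate.* Put

$$C_3=\tfrac43C_2w^w,\qquad\eta=\exp\bigl(2-(k-w-1)/C_3\bigr),$$

and let k be so large that η ≤ 1. For s ≥ 0 we have $\log(s+2)\le\log(1/\eta)+2+\eta s$, and hence

$$C_3\log(s+2)\le(k-w-1)\,e^{\eta s}.\tag{3.13}$$

For each m, take $K_l$ as in Step 3, and put

$$K=\max_{l\le\min(l_0,m)}K_l,\qquad \rho=\exp\bigl(-\tfrac43Le^{-\eta m}\bigr).$$

By (3.8), K = O(log(m + 2)). So we can fix L > 0, independent of m, such that $\rho^K\ge1/2$ for all m. We show by induction that the true run satisfies

$$|\zeta_m|\le\exp\bigl(-L\mu_me^{-\eta m}\bigr).\tag{3.14}$$

Let $l_0<l<m$. For $l-w\le i\le l$ we have $\mu_i\ge w^{-w}\mu_l$. The induction hypothesis, together with (3.11), (3.13) and (3.8), gives

$$|\hat v_l|\le\frac\delta2\exp\bigl(-(k-w-1)Lw^{-w}\mu_le^{-\eta l}\bigr)\le\frac\delta2\,\rho^{K_l}.$$

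For $l\le l_0$ with l < m, the same bound follows from $\rho^K\ge1/2$.

Consequently, for complex |σ| < 1, the initial error $\sigma\varepsilon/\rho$ and the values

$$u=(\sigma/\rho)^K,\qquad v_l=(\sigma/\rho)^{K_l}\,\hat v_l\quad(l<m)$$

lie in the domain of Step 4. The resulting m-th node is a holomorphic function of σ bounded by 1. The parameters (3.12) are $O(\sigma^{K_l})$, and (3.9) holds for every base. So this function vanishes at 0 to order at least $\frac34\mu_m$. At σ = ρ it equals the true node. The Schwarz lemma gives $|\zeta_m|\le\rho^{3\mu_m/4}$, which is (3.14).

Taking m = nr + 1, we find that the order is at least $pe^{-r\eta}\ge p(1-w\eta)$. This gives the stated bound for a suitable C(w). If f is $C^\infty$, let k → ∞ with ε fixed. ∎

**Remark 3.2.** The constant C(w) does not depend on the number d of stored quantities. For analytic f, regularity is not needed: $\zeta_j$ is holomorphic and bounded by 1 on a fixed disc $|\varepsilon|<\varepsilon_0$, so the Schwarz lemma gives $|\zeta_j|\le(|\varepsilon|/\varepsilon_0)^{\mu_j}$ directly.

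## 4. Exactness of the Tabulated Order

The true order could exceed p if the leading coefficients in (2.2) were extremely small. Integrality rules this out. Arithmetic is used for a similar purpose in [8].

**Theorem 4.1.** *Let the formulas $\varphi_i,\Phi$ of a holomorphic method, including those of step 0, be rational functions with rational coefficients. Take $c^0\in\Omega\cap\mathbb R^r$, put $c_i^0=0$ for i > r, and let δ > 0 be small. Choose the $c_i$ independently and uniformly in $[c_i^0-\delta,c_i^0+\delta]$, and let $f=\sum c_it^i$. Then, with probability one, the order equals p for almost every sufficiently small real ε.*

*Proof.* Remark 3.2 gives the lower bound, with one $\varepsilon_0<1$ for all these f.

Write each formula as a quotient of integer polynomials whose denominator is nonzero at $(0,c^0)$. Let Q(c) be the product of the denominators at (0, c), and put y = 1/Q(c). Say that a series in ε without constant term has *type J* if its coefficient of $\varepsilon^i$ is an integer polynomial in $y,c_1,c_2,\dots$ of degree at most Ji.

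Expand a formula in z and D − c by the geometric series. The coefficients of total degree s ≥ 1 are integer polynomials in y and c of degree O(s). So applying a formula raises the type by at most a constant. Also, $D_i-c_i$ is the sum over s ≥ 1 of $c_{i+s}$ times the complete symmetric polynomial of degree s in the nodes. Forming it raises the type by at most 1.

Hence $e_n$ has type O(n). Its leading coefficient is therefore $\gamma_n=P_n(c)/Q(c)^{s_n}$, where $P_n$ is a nonzero integer polynomial and both $s_n$ and $\deg P_n$ are $O(n\nu_n)$.

For any complex ξ, the mean of log|x − ξ| over an interval of length 2δ is at least log(δ/e). Factor $P_n$ in one variable, pass to its leading coefficient, and repeat until a nonzero integer remains. This gives $\mathbb E\log|P_n|\ge(\deg P_n)\log(\delta/e)$. Since Q is bounded,

$$\mathbb E\log|\gamma_n|\ge-Cn\nu_n\qquad(n\ge1).\tag{4.1}$$

The function $G_n(\varepsilon)=(\varepsilon_0/\varepsilon)^{\nu_n}e_n$ is holomorphic and bounded by 1 for $|\varepsilon|<\varepsilon_0$. The Poisson–Jensen formula and Harnack's inequality give

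$$\int_{-\varepsilon_0/2}^{\varepsilon_0/2}\log\frac1{|G_n|}\,d\varepsilon\le C'\log\frac1{|G_n(0)|}.$$

By (4.1), it follows that $\mathbb E\int\log(1/|e_n|)\,d\varepsilon=O(n\nu_n)$. Thus $\sum_n(n^3\nu_n)^{-1}\log(1/|e_n|)$ is finite for almost all (f, ε). For these, $\log(1/|e_n|)\le n^3\nu_n$ for large n, and the order is at most p. ∎

For such a method with a regular table, p is therefore exactly the order that can be guaranteed for $C^\infty$ functions. We next show that the loss for finite k cannot be removed from Theorem 3.1.

**Theorem 4.2.** *For every k ≥ 2 there are a holomorphic method, using one value of f and one of f′ per step, and a function f of class $C^k$, with the following properties. The table is 6-regular, and for every small ε > 0 the order is at most $p-2^{-k-7}$.*

*Proof.* Let m = k + 1, put $x_i=x_0$ for i < 0, and consider

$$x_{n+1}=x_n-\frac{f(x_n)}{f'(x_n)}+V_n,\qquad V_n=\det\bigl(1,\ x_i,\ \dots,\ x_i^{m-1},\ f(x_i)\bigr)_{i=n,n-1,\dots,n-m}.$$

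The state consists of the stored points and function values. The linear part of the step is nilpotent, so the method is holomorphic on $\{c_1\ne0\}$.

We have $V_n=0$ for n < m. In general, $V_n$ is a Vandermonde determinant times $f[x_{n-m},\dots,x_n]$. When $c_1,c_2,c_m>0$, no leading terms cancel. Induction shows that $\nu_n$ is strictly increasing, with

$$\nu_n=2^n\quad(n\le m),\qquad \nu_{n+1}=\min\Bigl(2\nu_n,\ \sum_{i=1}^m i\,\nu_{n-i}\Bigr)\quad(n\ge m).$$

Indeed, at n = m the sum is $2^{m+1}-m-2>2^m$, and afterwards it increases strictly. Thus $2\nu_{n-2}\le\nu_{n+1}\le2\nu_n$, and the table is 6-regular.

Let $F(x)=\sum_{i=1}^m i\,x^{-i-1}$. The equation F(p) = 1 has a root p in (1, 2). Positive multiples of $p^n$ satisfy the same monotone recursion as $\nu_n$, so p is the tabulated order.

Now take $f(t)=t+t^2+|t|^{m-1/2}$ and a small ε > 0. Put $\lambda_i=i$ for i < m, $\lambda_m=m-\frac12$, and $W_n=\prod_{i=1}^m e_{n-i}^{\lambda_i}$. Fix a small κ > 0. If the errors up to $e_n$ are positive with successive ratios at most κ, the diagonal term dominates the determinant, and

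$$\tfrac12W_n\le V_n\le2W_n\qquad(n\ge m).$$

These conditions persist. The Newton error is positive and $O(e_n^2)$. At n = m we have $W_m=O(\varepsilon^{2^{m+1}-m-5/2})=o(e_m)$. For n > m we have $V_n\le2\kappa^5W_{n-1}\le4\kappa^5e_n$.

Hence $e_{n+1}\ge W_n/2$ for all n ≥ m. Taking logarithms, we see that the order is at most the root p′ of $\sum\lambda_ix^{-i-1}=1$, which lies in (3/2, p). Finally,

$$F(p')-F(p)=\tfrac12(p')^{-m-1}\ge2^{-m-2},$$

and |F′| ≤ 16 on [3/2, 2]. So $p-p'\ge2^{-m-6}=2^{-k-7}$. ∎

## 5. Examples

**Example 5.1.** Consider the six methods of [7], namely (1.1) with the three means, with and without the secant step. For the geometric and harmonic means, assume that the original root α is nonzero, and give the square root the sign of α. In each case the error of the mean is holomorphic in the state $z=(e,e^*)$ and equals $\bar e=\frac12(e+e^*)+O(|z|^2)$.

Let $e^{**}$ be the error after the corrector in (1.1), and let $(e^+,e^{*+})$ be the next state. With $\chi=c_2/c_1$,

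$$e^{**}=e\,\bigl(\chi e^*+O(|z|^2)\bigr),\qquad e^{*+}=e^+\bigl(\chi(e+e^*)+O(|z|^2)\bigr).$$

For (1.1) we have $e^+=e^{**}$, and the nodes are $e,\bar e,\bar e,e^+$. For the hybrid, the secant step gives $e^+=e^*e^{**}(\chi+O(|z|))$, and the nodes are $e,\bar e,\bar e,e^*,e^{**},e^+$. Both are holomorphic on $\{c_1\neq0\}$. The exponents $(\nu,\nu^*)$ of the state start at (1, 1), keep the property $\nu\le\nu^*<2\nu$, and evolve as follows.

| Method | Next pair | First rows | p |
|---|---|---|---|
| (1.1) | $(\nu+\nu^*,\ 2\nu+\nu^*)$ | (2, 3), (5, 7), (12, 17) | $1+\sqrt2$ |
| Hybrid | $(\nu+2\nu^*,\ 2\nu+2\nu^*)$ | (3, 4), (11, 14), (39, 50) | $(3+\sqrt{17})/2$ |

The tables are regular by Remark 2.3, so Theorem 3.1 applies. The leading coefficient of $e_n$ is a positive integer times $\chi^{\nu_n-1}$. Hence (4.1), and with it the conclusion of Theorem 4.1, holds for all three means. The values of p are those stated in [7]; here they follow rigorously from the tables.

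In the next two examples, Ψ denotes one step of Halley's third order method, and f is analytic.

**Example 5.2.** Holomorphy cannot be dropped from Theorem 3.1. Let

$$u_0=f(x_0),\qquad u_1=u_0^2,\qquad u_{n+1}=\frac{2u_n^5}{u_{n-1}^6},\qquad x_{n+1}=\Psi(x_n)+u_{n+1}.$$

Then $u_n=2^{(3^n+1)/2-2^n}u_0^{2^n}$. The table is $\nu_n=2^n$, which suggests order 2. But $|u_n|\to\infty$ whenever $f(x_0)\ne0$, so the iterates do not converge to the root.

**Example 5.3.** The condition on the coefficients cannot be dropped from Theorem 4.1. We use a rotation of Liouville type, in the spirit of an example of Favre [3]. Let $\xi_n=e^{2\pi i(n\theta+\phi)}$ with real θ and φ. Start with $u_1=f(x_0)^2$, $v_1=\xi_1u_1$ and $x_1=\Psi(x_0)+u_1$, and continue by

$$u_{n+1}=(u_n-v_n)u_n,\qquad v_{n+1}=e^{2\pi i\theta}(u_n-v_n)v_n,\qquad x_{n+1}=\Psi(x_n)+|u_n|^2 .$$

Storing real and imaginary parts makes this a holomorphic method. Since $u_{n+1}=(1-\xi_n)u_n^2$, the table is $\nu_n=2^n$ provided that no $\xi_n$ equals 1.

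We choose (θ, φ) by nested closed discs. Suppose that the current disc is centred on a line $n_j\theta+\phi\in\mathbb Z$. For large $n_{j+1}$, a line $n_{j+1}\theta+\phi\in\mathbb Z$ crosses that line inside the disc. Near the crossing, choose a smaller disc centred on the new line, on which

$$|1-\xi_{n_j}|\le\exp(-4^{n_{j+1}})\qquad\text{and}\qquad\xi_n\ne1\quad(1\le n<n_{j+1}).$$

At a point common to all the discs, no $\xi_n$ equals 1, and for small ε we have $|u_n|\le\exp(-4^n)$ for all large n. The true order is thus at least 3, although p = 2.

## 6. Conclusion

For a holomorphic method, a regular error table proves that the order is at least the tabulated order for every $C^\infty$ function. For $C^k$ functions it proves this up to a loss exponentially small in k, and such a loss can occur. For rational formulas with rational coefficients, the tabulated order is also attained. We do not know whether regularity can be omitted, or whether every fixed method has a finite k for which the loss vanishes.

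## References

[1] R. Brent, S. Winograd and P. Wolfe, *Optimal iterative processes for root-finding*, Numer. Math., 20 (1973), 327–341.

[2] R. Dujardin, C. Favre and M. Ruggiero, *Polynomial skew products with small relative degree*, arXiv:2507.09197.

[3] C. Favre, *Points périodiques d'applications birationnelles de P²*, Ann. Inst. Fourier, 48 (1998), 999–1023.

[4] C. Favre and M. Jonsson, *Eigenvaluations*, Ann. Sci. École Norm. Sup., 40 (2007), 309–349.

[5] W. Gignac and M. Ruggiero, *Growth of attraction rates for iterates of a superattracting germ in dimension two*, Indiana Univ. Math. J., 63 (2014), 1195–1234.

[6] J. Herzberger, *Über Matrixdarstellungen für Iterationsverfahren bei nichtlinearen Gleichungen*, Computing, 12 (1974), 215–222.

[7] P. Jain, C. R. Bhatta and J. Jnawali, *Modified Newton type methods with higher order convergence*, Jordan J. Math. Stat., 8 (2015), 327–341.

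[8] M. Jonsson and P. Reschke, *On the complex dynamics of birational surface maps defined over number fields*, J. Reine Angew. Math., 744 (2018), 275–297.

[9] R. F. King, *Tangent methods for nonlinear equations*, Numer. Math., 18 (1971/72), 298–304.

[10] T. J. McDougall and S. J. Wotherspoon, *A simple modification of Newton's method to achieve convergence of order 1 + √2*, Appl. Math. Lett., 29 (2014), 20–25.

[11] J. M. Ortega and W. C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, 1970.

[12] F. A. Potra, *On Q-order and R-order of convergence*, J. Optim. Theory Appl., 63 (1989), 415–431.

[13] W. Werner, *Über ein Verfahren der Ordnung 1 + √2 zur Nullstellenbestimmung*, Numer. Math., 32 (1979), 333–342.
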